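# Decoupling the Evolution Landscape of Two-Message Hopfield Neural Networks: A Short Proof of the Cycle Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A Hopfield Neural Network (HNN) that stores two messages, updates synchronously, and leaves a neuron unchanged at zero input has four possible behaviors: convergence, self-cycle, hetero-cycle, and symmetric-cycle. A recent paper determines which one occurs for each initial pattern by following trajectories through 25 cases. We give a short, self-contained proof of the full classification. It rests on a **block decomposition**: the neurons where the messages agree have no connections to those where they differ, and each group is a one-message network. A **single flip criterion** solves the one-message network, and hence gives every two-message trajectory in closed form. Exact counts for all four behaviors and both convergence radii follow as corollaries.

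## 1 Introduction

The HNN (Hopfield, 1982) is a basic model of associative memory, in which a corrupted message is repaired by repeated threshold updates. When all neurons update at once, retrieval can end in an oscillation. For symmetric weights the eventual period is at most two (Goles & Olivos, 1980), but this general fact does not identify the inputs that oscillate.

The paper *Decoding the Symmetry of Evolution Landscapes in Hopfield Neural Networks via Rectified Update Rule In-Depth Analysis*, cited below as [DSE], identifies them for one and two stored messages. Its main result, Theorem 2, treats two messages. The proof divides a pattern into four parts and distinguishes which parts are present and which inequalities the Hamming distances satisfy. This produces $4+12+9$ cases, each followed until a state repeats. We know of no other proof of that theorem.

We factor the network before following any trajectory. The ingredients are classical and are credited in Appendix B. The contributions are as follows:

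- We prove the **one-message theorem** of [DSE] from one inequality, with no separate treatment of ties or of the parity of $N$.
- We deduce the **two-message theorem** by applying that result to two non-interacting blocks. The only distinction needed is whether zero, one, or two blocks are balanced.
- We recover the **counting formulas and convergence radii** of [DSE], and count each type of cycle separately.

The complete proof of the main theorem consists of Equations 3 and 4 and Appendices A.1 and A.2. It uses no outside result.

## 2 The Network and Its Update Rule

Messages $\xi^1,\dots,\xi^M\in\{-1,1\}^N$ are stored in the weight matrix
$$W=\sum_{m=1}^M \xi^m(\xi^m)^\top-MI .$$
In a state $V=(v_i)\in\{-1,1\}^N$, neuron $i$ receives the input $X_i=\sum_j w_{i,j}v_j$. Under the **Rectified Update Rule**, all neurons simultaneously take the signs of their inputs, and a neuron with zero input keeps its value. Equivalently,
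$$\text{neuron } i \text{ flips}\iff v_iX_i<0. \tag{1}$$
Multiplying $W$ by a positive constant does not change this rule. We write $V(t)$ for the state after $t$ updates, with $V(0)=V$.

**Definition 1** (Four behaviors). *The pattern $V$ **converges** if $V(t)$ is eventually constant. Write $O\leftrightarrow Q$ if $O\ne Q$ and the update exchanges $O$ and $Q$. The pattern $V$ has*

- *a **symmetric-cycle** if $V\leftrightarrow -V$;*
- *a **self-cycle** if $V\leftrightarrow Q$ for some $Q\neq -V$;*
- *a **hetero-cycle** if $V(1)$ has a self-cycle that does not contain $V$.*

## 3 Dynamics When Memorizing One Message

**Theorem 1** (Trajectories with one message). *Let $N\ge1$ and $W=\xi\xi^\top-I$. Let $V$ be at Hamming distance $r$ from $\xi$, and let $s=\xi^\top V=N-2r$ be its **overlap**. For every $t\ge1$,*
$$V(t)=\begin{cases}\operatorname{sgn}(s)\,\xi, & s\neq0,\\ (-1)^t\,V, & s=0.\end{cases} \tag{2}$$

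*Proof.* See Appendix A.1. □

Thus one update retrieves $\xi$ when $r<N/2$ and $-\xi$ when $r>N/2$, while $r=N/2$ gives a symmetric-cycle. This covers all five assertions of Theorem 1 in [DSE].

## 4 Dynamics When Memorizing Two Messages

### 4.1 Preparation

Let $r_1$ and $r_2$ be the Hamming distances from $V$ to $\xi^1$ and $\xi^2$, and let $r_{12}$ be the distance between the messages. Divide the neurons into two **blocks**,
$$A_1=\{i:\xi^2_i=\xi^1_i\},\qquad A_2=\{i:\xi^2_i=-\xi^1_i\}.$$
To state the classification, we also put
$$A_{k1}=\{i\in A_k: v_i=\xi^1_i\},\qquad A_{k2}=\{i\in A_k: v_i=-\xi^1_i\}.$$
In the language of [DSE], $V$ contains $V_{kl}$ components exactly when $A_{kl}\neq\emptyset$.

We assume $1\le r_{12}\le N-1$, so that both blocks are nonempty. The same assumption is made in [DSE, Appendix A.3], and the classification needs it. Indeed, if $\xi^2=\pm\xi^1$, then $V=\xi^1$ is fixed although it meets Condition I or II below. In that situation $W$ is twice a one-message matrix, and Theorem 1 gives the dynamics.

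### 4.2 Reformulation as Two Independent Networks

For $i\ne j$, the definition of the blocks gives
$$w_{i,j}=\xi^1_i\xi^1_j+\xi^2_i\xi^2_j=\begin{cases}2\,\xi^1_i\xi^1_j, & i,j\text{ in the same block},\\ 0, & i,j\text{ in different blocks}.\end{cases} \tag{3}$$
Hence **each block evolves on its own, as a one-message network storing the restriction of $\xi^1$**.

The overlap of block $A_k$ is $s_k=\sum_{i\in A_k}\xi^1_iv_i$, and we call the block **balanced** if $s_k=0$. Since $s_1+s_2=(\xi^1)^\top V=N-2r_1$ and $s_1-s_2=(\xi^2)^\top V=N-2r_2$, we have
$$s_1=N-r_1-r_2,\qquad s_2=r_2-r_1. \tag{4}$$

In [DSE] the two-message update is written as the **Hamming-Distance-Aware Rectified (HDAR) Update Rule**. It flips $A_{11}$, $A_{12}$, $A_{21}$, $A_{22}$ exactly when $r_1+r_2\ge N$, $r_1+r_2\le N$, $r_2\le r_1$, $r_2\ge r_1$, respectively. This is the same map as Equation 1, as we verify in the proof.

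### 4.3 Classification of the Four Behaviors

Items 1–3 below are Theorem 2 of [DSE]. Item 4 shows that no other pattern cycles.

**Theorem 2** (Trajectories with two messages). *Let $1\le r_{12}\le N-1$. The Rectified and HDAR Update Rules coincide, and every pattern $V$ behaves as follows.*

1. ***Condition I:** $r_1=r_2$ and $r_1+r_2\ne N$.*
   - *If $r_1+r_2<N$, then $V$ has a hetero-cycle when $A_{12}\neq\emptyset$, and a self-cycle otherwise.*
   - *If $r_1+r_2>N$, then $V$ has a hetero-cycle when $A_{11}\neq\emptyset$, and a self-cycle otherwise.*
2. ***Condition II:** $r_1\ne r_2$ and $r_1+r_2=N$.*
   - *If $r_2>r_1$, then $V$ has a hetero-cycle when $A_{22}\neq\emptyset$, and a self-cycle otherwise.*
   - *If $r_2<r_1$, then $V$ has a hetero-cycle when $A_{21}\neq\emptyset$, and a self-cycle otherwise.*
3. ***Condition III:** $r_1=r_2$ and $r_1+r_2=N$. Then $V$ has a symmetric-cycle.*
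4. *If none of these conditions holds, then $V(1)$ is a fixed point and is one of $\pm\xi^1,\pm\xi^2$.*

*Proof.* See Appendix A.2. □

Because the blocks are independent, counts multiply. Let $n_1=N-r_{12}$ and $n_2=r_{12}$ be the block sizes. Block $A_k$ has $b_k$ balanced and $u_k$ unbalanced states, where
$$b_k=\begin{cases}\binom{n_k}{n_k/2}, & n_k\text{ even},\\ 0, & n_k\text{ odd},\end{cases}\qquad u_k=2^{n_k}-b_k .$$

**Corollary 1** (Number of patterns of each type). *Among the $2^N$ patterns,*

- *$u_1u_2/4$ converge to each of $\pm\xi^1,\pm\xi^2$;*
- *$2(b_1+b_2)$ have a self-cycle;*
- *$b_1(u_2-2)+b_2(u_1-2)$ have a hetero-cycle;*
- *$b_1b_2$ have a symmetric-cycle.*

*The total number of cycling patterns is $2^N-u_1u_2$, which unifies the four formulas in Corollary 2 of [DSE].*

*Proof.* See Appendix A.3. □

### 4.4 Convergence Domains

Fix $\eta\in\{\pm\xi^1,\pm\xi^2\}$. Let $r_{\rm ccd}$ be the largest integer radius within which every pattern converges to $\eta$. Let $r_{\max}$ be the largest distance from $\eta$ at which some pattern does.

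**Corollary 2** (Exact basins). *Put $\rho_k=\lfloor (n_k-1)/2\rfloor$. A pattern converges to $\eta$ if and only if it differs from $\eta$ in at most $\rho_k$ positions of $A_k$, for $k=1,2$. Consequently,*
$$r_{\rm ccd}=\min(\rho_1,\rho_2),\qquad r_{\max}=\rho_1+\rho_2 .$$

*Proof.* See Appendix A.4. □

In particular, $r\le r_{\rm ccd}$ exactly when $2r+1\le r_{12}\le N-(2r+1)$. Also, $r_{\max}=N/2-2$ when $N$ and $r_{12}$ are both even, and $r_{\max}=\lfloor N/2\rfloor-1$ otherwise. These are the bounds in Corollaries 3 and 4 of [DSE].

The strict inequality $r_{\rm ccd}<r_{\max}$ stated there needs a small qualification: it holds exactly when some block has at least three neurons. For $(N,r_{12})=(2,1),(3,1),(3,2),(4,2)$, both radii are zero.

## 5 Comparison with Reported Experiments

We ran no new simulations. Table 1 evaluates Corollary 1 for the exhaustively enumerated networks in Tables 2 and 3 of [DSE]. The cycle ratios agree to the reported precision.

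Table 1: Exact counts and reported cycle ratios.

| $N$ | $r_{12}$ | Convergent | Self | Hetero | Symmetric | Cycle ratio | Reported |
|---|---|---|---|---|---|---|---|
| 9 | 3 | 352 | 40 | 120 | 0 | $5/16$ | 0.3125 |
| 10 | 3 | 1024 | 0 | 0 | 0 | $0$ | 0 |
| 9 | 4 | 320 | 12 | 180 | 0 | $3/8$ | 0.3750 |
| 10 | 4 | 440 | 52 | 412 | 120 | $73/128$ | 0.5703 |

## 6 Conclusion

A two-message HNN is a pair of independent one-message networks. A balanced block changes sign forever, and an unbalanced block settles in one step. Zero, one, or two balanced blocks therefore give convergence, a self- or hetero-cycle, or a symmetric-cycle, respectively. The decomposition does not extend to three messages, where every off-diagonal weight is odd and hence nonzero.

## References

[DSE] *Decoding the Symmetry of Evolution Landscapes in Hopfield Neural Networks via Rectified Update Rule In-Depth Analysis.* Manuscript.

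N. Fountoulakis, M. Kang, and T. Makai. Resolution of a conjecture on majority dynamics: rapid stabilisation in dense random graphs. arXiv:1910.05820, 2019.

V. Gayrard. Mixed memories in Hopfield networks. arXiv:2504.04879, 2025.

E. Goles and J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30:187–189, 1980.

J. Hertz, A. Krogh, and R. G. Palmer. *Introduction to the Theory of Neural Computation.* Addison-Wesley, 1991.

J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences*, 79:2554–2558, 1982.

A. Kumar, A. Khina, F. Mallmann-Trenn, and E. Natale. Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611, 2026.

D. C. Mattis. Solvable spin systems with random interactions. *Physics Letters A*, 56:421–422, 1976.

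J. L. van Hemmen and R. Kühn. Nonlinear neural networks. *Physical Review Letters*, 57:913–916, 1986.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

Since $X_i=s\xi_i-v_i$, we have $v_iX_i=s\xi_iv_i-1$. As $s$ is an integer, Equation 1 becomes
$$\text{neuron } i\text{ flips}\iff s\,\xi_iv_i\le0. \tag{5}$$
If $s=0$, every neuron flips, so $V(1)=-V$. If $s\ne0$, exactly the neurons that disagree with $\operatorname{sgn}(s)\xi$ flip, so $V(1)=\operatorname{sgn}(s)\xi$. The new overlap is $0$ in the first case and $\operatorname{sgn}(s)N$ in the second, so Equation 2 follows by induction. □

### A.2 Proof of Theorem 2

By Equation 3, each block is an independent one-message network. Equation 5 therefore flips $A_{k1}$ exactly when $s_k\le0$, and $A_{k2}$ exactly when $s_k\ge0$. By Equation 4, this is the HDAR rule. Theorem 1 gives, for $t\geq1$ and $k=1,2$,
$$V(t)|_{A_k}=\begin{cases}\operatorname{sgn}(s_k)\,\xi^1|_{A_k}, & s_k\ne0,\\ (-1)^t\,V|_{A_k}, & s_k=0.\end{cases} \tag{6}$$
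By Equation 4, Conditions I, II, III say that $s_2=0\ne s_1$, that $s_1=0\neq s_2$, and that $s_1=s_2=0$, respectively.

**No block is balanced.** The state is constant from time 1 on and equals $\pm\xi^1$ on each block. The four choices of signs give $\pm\xi^1,\pm\xi^2$. This is item 4.

**Both blocks are balanced.** Then $V(t)=(-1)^tV$. This is item 3.

**Exactly one block is balanced.** Let $A_k$ be the other block. The states $V(1)$ and $V(2)$ alternate. They are opposite on the balanced block and equal on $A_k$, so they form a self-cycle. If $V$ already equals $\operatorname{sgn}(s_k)\xi^1$ on $A_k$, then $V=V(2)$ and $V$ has a self-cycle. Otherwise $V$ differs from both states on $A_k$ and has a hetero-cycle. The neurons of $A_k$ where $V$ differs from $\operatorname{sgn}(s_k)\xi^1$ form the set $A_{k2}$ if $s_k>0$, and $A_{k1}$ if $s_k<0$. Taking $k=1$ gives item 1, and taking $k=2$ gives item 2. □

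### A.3 Proof of Corollary 1

Negation reverses the overlap, so $u_k/2$ states of $A_k$ have each nonzero sign. By Equation 6, each fixed point attracts $u_1u_2/4$ patterns. Both blocks are balanced in $b_1b_2$ patterns. When exactly one block is balanced, a self-cycle occurs for the two states $\pm\xi^1|_{A_k}$ of the other block $A_k$, and a hetero-cycle for its remaining $u_k-2$ unbalanced states. This proves the four counts.

The cycling patterns number $b_1u_2+b_2u_1+b_1b_2=2^N-u_1u_2$. Substituting $u_k=2\sum_{0\le j<n_k/2}\binom{n_k}{j}$ on the left and shifting the summation index gives Equations 14–16 of [DSE]. The total is zero when both block sizes are odd. □

### A.4 Proof of Corollary 2

Write $\eta|_{A_k}=\varepsilon_k\xi^1|_{A_k}$ with $\varepsilon_k=\pm1$, and suppose that $V$ differs from $\eta$ in $d_k$ positions of $A_k$. Then $\varepsilon_ks_k=n_k-2d_k$. By Equation 6, $V$ converges to $\eta$ exactly when this number is positive for both blocks, that is, when $d_1\le\rho_1$ and $d_2\le\rho_2$.

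The largest value of $d_1+d_2$ under these constraints is $\rho_1+\rho_2$. The smallest value that violates one of them is $\min(\rho_1,\rho_2)+1$, which is attained because $\rho_k+1\le n_k$. □

## B Related Works

### B.1 The Cycle Classification

The closest work is [DSE]. The classification, the names of the cycles, the sets $A_k$ and $A_{kl}$, and the two radii all come from that paper. Its Equation 9 already expresses the inputs on $A_1$ and $A_2$ through $N-r_1-r_2$ and $r_2-r_1$. The step taken here is to recognize each quantity as the overlap of its own block, unaffected by the other block. The two-message theorem then follows from the one-message theorem, and the enumeration of trajectories is unnecessary.

### B.2 One-Message Networks and Sublattices

A one-message network becomes a uniform ferromagnet in the variables $\xi_iv_i$, a change of variables associated with Mattis (1976). Retrieval of one message from a majority of correct bits is textbook material (Hertz et al., 1991, Chapter 2).

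Grouping neurons by their stored values is the sublattice method of statistical mechanics; see van Hemmen & Kühn (1986) and, for a recent use, Gayrard (2025). We recall the splitting of the two-pattern Hopfield energy into two independent Curie–Weiss energies as folklore in that field, and claim no novelty for Equation 3 itself. Our contribution is its use to prove the finite-size classification.

### B.3 Ties and Cycles

Keeping the current state at a tie is an established convention in majority dynamics (see Fountoulakis et al., 2019), and Kumar et al. (2026) use it for synchronous Hopfield networks. In that language, Theorem 1 describes majority dynamics on a complete graph, and Theorem 2 describes it on two disjoint complete graphs. The period-two theorem of Goles & Olivos (1980) is not needed here, since Equation 6 gives each trajectory explicitly.
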